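# The sample complexity of learning linear causal networks from missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to recover the directed acyclic graph (DAG) of a linear, possibly non-Gaussian structural equation model with known error variances, when each entry is missing independently with a fixed probability $\alpha$. For $p$ nodes, edge weights of constant order, degree $q\to\infty$, and covariance eigenvalues at most $\sigma^2=q^{\omega(1)}$, the minimax sample size is
$$\min\Big\{\sigma^4,\ (1-\alpha)^{-q},\ (p^2/q)^{\log_{1/\alpha}q}\Big\}^{1+o(1)}\log p .$$
Thus the $\sigma^4$ scaling obtained by Loh and Bühlmann is optimal until one of the other two terms takes over. With no bound on degrees or variances, the answer is $p^{(1+o(1))\log_{1/\alpha}p}$, although polynomially many complete or additively corrupted samples suffice. The main ingredient is a sharp bound on the smallest eigenvalue of a random principal submatrix of the inverse covariance matrix. A sequential imputation algorithm attains the third rate in polynomial time per sample.

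## 1 Introduction

Data sets used to infer causal structure are seldom complete: assays fail, sensors drop readings, and respondents skip questions. For linear structural equation models (SEMs) with known error variances, the complete-data problem is well understood. The DAG is identifiable (Peters and Bühlmann, 2014; Loh and Bühlmann, 2014), and it may be recovered one node at a time (Ghoshal and Honorio, 2018; Chen et al., 2019). For sparse graphs, the optimal sample size is logarithmic in the number of nodes (M. Gao et al., 2022). One might expect that deleting a fixed fraction of the entries at random changes little. We show that it makes the sample complexity quasi-polynomial, and we find the exponent.

### 1.1 Corrupted observations

Loh and Bühlmann (2014, Section 5.3) treat additive noise and missing data together. In both cases they score DAGs with an unbiased surrogate for the covariance matrix, following Loh and Wainwright (2012). Their bound on the error of each local score has order $\sigma^2\sqrt{\log p/n}$, where $\sigma^2$ is a sub-Gaussian parameter, so it calls for $n\gtrsim\sigma^4\log p$ samples.

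Variances accumulate along directed paths, so $\sigma^2$ can be exponential in $p$ even when all weights are at most one. For complete Gaussian data, Daskalakis et al. (2025) showed that the dependence on $\sigma^2$ can be removed entirely. This raises the question of how far it can be reduced for corrupted data.

Minimax rates are known for covariance estimation with missing entries (Lounici, 2014). They concern absolute error, whereas DAG recovery depends on residual variances that may be far smaller than $\sigma^2$. Methods for causal discovery with missing data include test-wise deletion (Strobl et al., 2018) and EM (E. Gao et al., 2022). We know of no earlier superpolynomial lower bound for this problem, and of no subexponential upper bound that allows arbitrary degrees and variances.

### 1.2 Our contributions

We first ask how well the observed entries of a sample determine the missing ones when the model is known. For every DAG with weights in $[-1,1]$, the imputation error is at most quasi-polynomial with high probability, however large the variances are. A layered example attains the leading constant in the exponent.

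We then derive the minimax rate stated in the abstract. The lower bound uses Gaussian errors, and it holds even when the moralized graph and the Markov equivalence class are given. The upper bound allows sub-Gaussian errors. Its three terms come from the surrogate of Loh and Bühlmann, from test-wise deletion, and from Algorithm 1. By contrast, additive noise needs no dependence on $\sigma^2$ at all.

> **Algorithm 1: DAG estimation by sequential imputation**
>
> 1. **Input:** Incomplete samples, split into $p$ batches. Set $A=\emptyset$.
> 2. In a new batch, impute the coordinates in $A$ using the SEM fitted on $A$. Remove the bias with a few entries that were set aside.
> 3. For each $j\notin A$, estimate the covariance matrix of $X_{A\cup\{j\}}$.
> 4. Find a node whose parents all lie in $A$, fit its equation, and add it to $A$. Repeat from step 2 until $A$ contains every node.
> 5. **Output:** The fitted DAG.

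Section 2 sets up the model. Section 3 contains the population-level results, and Section 4 derives the minimax rate. Section 5 addresses computation. Supporting lemmas are proved in the appendices.

## 2 Background

### 2.1 Linear structural equation models

We consider random vectors $X\in\mathbb R^p$ satisfying
$$X=B^TX+\epsilon,$$
where the support of $B$ is the edge set of a DAG $G_0$. We write $b_j$ for the $j$th column of $B$ and $\mathrm{Pa}(j)$ for its support. The errors are independent and sub-Gaussian with a fixed parameter $\nu^2\ge1$, and they have mean zero and variance one. Known unequal variances reduce to this case by rescaling. Let $\Sigma=\operatorname{cov}(X)$, so that $\Theta:=\Sigma^{-1}=(I-B)(I-B)^T$.

Fix $\beta\in(0,1/2]$. For $q<p$ and $\sigma^2\le\infty$, let $\mathcal F(p,q,\sigma^2)$ be the class of such models in which

- every node has at most $q$ parents and at most $q$ children;
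- every nonzero weight has modulus in $[\beta,1]$;
- $\lambda_{\max}(\Sigma)\le\sigma^2$.

For Gaussian errors, $\lambda_{\max}(\Sigma)$ is exactly the sub-Gaussian parameter of $X$. Throughout the class,
$$\Theta_{ii}\le q+1,\qquad \|\Theta\|_2\le(q+1)^2, \tag{1}$$
where $\|\cdot\|_2$ is the spectral norm.

### 2.2 Missing data

Fix $\alpha\in(0,1)$. Each sample has a *mask* $M\subseteq\{1,\dots,p\}$, which contains each node independently with probability $\alpha$ and is independent of $X$. We observe $M$ and $X_{M^c}$. Let $n^*(p,q,\sigma^2)$ be the least number of i.i.d. samples from which some estimator recovers $G_0$ with probability at least $2/3$, for every model in $\mathcal F(p,q,\sigma^2)$.

Our results involve the quantity
$$\Lambda_\alpha:=\frac{\log q\,\log(p^2/q)}{2\log(1/\alpha)}=\frac1{\log(1/\alpha)}\int_0^{\log p}\min\{\log q,\,y\}\,dy, \tag{2}$$
which has order $\log p\log q$. All limits are taken as $q\to\infty$, uniformly in $p>q$. Constants $c,C>0$ may depend on any fixed parameter, but the constant in $O(\delta)$ depends only on $\alpha$.

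## 3 Missing entries and inverse covariance matrices

The best linear predictor of $X_M$ from $X_{M^c}$ has error covariance $(\Theta_{MM})^{-1}$. Although $\|\Theta^{-1}\|_2$ can be exponential in $p$, a random principal submatrix behaves much better.

**Theorem 1.** *Fix $\theta>1$. Let $B$ be supported on a DAG, with entries in $[-1,1]$ and at most $q$ nonzero entries per column. Then, with probability $1-o(1)$ uniformly in $B$,*
$$\|(\Theta_{MM})^{-1}\|_2\le\exp(\theta\Lambda_\alpha).$$

The proof is given in Section 3.2.

**Remark 2.** The proof follows a randomly updated conditional covariance, as in Kalman filtering with intermittent observations (Sinopoli et al., 2004). A new node can amplify an uncertain direction, but it resolves that direction if it is observed. Hence only a fraction $\alpha$ of the uncertain directions survives each round of amplification. After $k$ rounds about $\alpha^kp$ remain, and the next round multiplies variances by at most about $\min\{q,\alpha^kp\}$. The product of these factors is roughly $\exp(\Lambda_\alpha)$.

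### 3.1 Example: a layered amplifier

We now build a Gaussian SEM that realizes this growth. Its geometrically shrinking layers resemble those of cascaded erasure codes (Luby et al., 2001).

Fix $\delta\in(0,\alpha/2)$ and let $\gamma=\alpha-\delta$. An *amplifier of depth $h$* has layers $0,\dots,h$ of widths $W_0,\dots,W_h$, with edges from layer $\ell+1$ to layer $\ell$. Set $W_0=\lceil\log q\rceil$. Given layer $\ell$, divide it as evenly as possible into $\lceil W_\ell/\lfloor\gamma q\rfloor\rceil$ blocks. Each block of size $m$ receives its own group of $\lceil m/\gamma\rceil$ parents, joined to it by a complete bipartite graph with weights $\pm1$. These groups form layer $\ell+1$.

Every node has at most $q$ parents and at most $q$ children, and there are at most $W_h/(1-\gamma)$ nodes. Define
$$\Pi_h:=\prod_{\ell<h}\min\{q,W_\ell\}.$$
The following lemma is proved in Appendix A.

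**Lemma 3.** *If $h=o(q)$, the signs can be chosen so that:*

*(a) The covariance matrix of the amplifier has norm at most $C^h\Pi_h$.*

*(b) With probability $1-o(1)$ over the mask, every missing node of layer $0$ has conditional variance at least $c^h\Pi_h$ given all observed nodes.*

*(c) If $W_{h+1}\ge p^{1-2\delta}$, then $\log\Pi_h\ge(1-O(\delta))\Lambda_\alpha$ for large $q$.*

Take the largest $h$ with $W_h\le p^{1-2\delta}$, which is $O(\log p)$, and let $\delta\to0$. This shows that the exponent in Theorem 1 is sharp whenever $q/\log p\to\infty$.

### 3.2 Proof of Theorem 1

The statement concerns only $B$, so we take Gaussian errors. Label the nodes in topological order and reveal the mask one node at a time. Let $P_t$ be the covariance of $(X_1,\dots,X_t)$ given the observed variables among them.

At step $t$, write $P=P_{t-1}$ and let $b$ consist of the first $t-1$ entries of $b_t$. For $s\ge1$, define
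$$v_t=1+b^TPb,\qquad u_t(s)=1+b^TQb,\qquad Q=sP(sI+P)^{-1}.$$
These quantities are determined by the mask before step $t$. The number $v_t$ is the variance of $X_t$ given the earlier observed variables. Further conditioning reduces variance, so $(P_t)_{ii}\le v_i$ for $i\le t$. In particular,
$$\|(\Theta_{MM})^{-1}\|_2\le\operatorname{tr}P_p\le p\max_tv_t. \tag{3}$$

**Step 1: A potential function.** Let $\Phi_t=\log\det(I+P_t/s)\ge0$, with $\Phi_0=0$. Note that
$$b^TP(sI+P)^{-1}Pb=v_t-u_t(s).$$
If node $t$ is missing, then $P_t=\begin{pmatrix}P&Pb\\ b^TP&v_t\end{pmatrix}$, and a Schur complement gives
$$\Phi_t-\Phi_{t-1}=\log\big(1+u_t(s)/s\big).$$
If it is observed, then $P_t=(P-Pbb^TP/v_t)\oplus0$, and the matrix determinant lemma gives
$$\Phi_t-\Phi_{t-1}=\log\big(u_t(s)/v_t\big).$$
Let $\tau\le p$ be any random time such that $\{t\le\tau\}$ is determined by the mask before step $t$. Since $\mathrm E\,\Phi_\tau\ge0$,
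$$\mathrm E\sum_{t\le\tau}\left[\alpha\log\Big(1+\frac{u_t(s)}s\Big)-(1-\alpha)\log\frac{v_t}{u_t(s)}\right]\ge0. \tag{4}$$

**Step 2: Bounds on $u_t(s)$.** We claim that
$$u_t(s)\le v_t,\qquad u_t(s)\le(q+1)s,\qquad u_t(s)\le\big(2\,\#\{i<t:v_i>s/q^2\}+3\big)s. \tag{5}$$
The first two bounds follow from $Q\preceq P$ and $Q\preceq sI$.

For the third, let $N$ be the count in (5). Write $b=b'+b''$, where $b'$ is the restriction of $b$ to the $N$ counted indices. Then $b'^TQb'\le sN$. The vector $b''$ has at most $q$ nonzero entries, each at an index with $Q_{ii}\le v_i\le s/q^2$, so $b''^TQb''\le s$. Hence $b^TQb\le2sN+2s$.

**Step 3: A contraction across scales.** Define
$$F(s)=\mathrm E\sum_{t\le\tau}\log(1+v_t/s).$$
For $u\le v$ we have $\log(1+v)\le\log(1+u)+\log(v/u)$. So (4) and (5) at $s=1$ give
$$F(1)\le\frac{p\log(q+2)}{1-\alpha}. \tag{6}$$

Now suppose that $2\le R\le g$ and that $u_t(s)\le gs$ for all $t\le\tau$. We claim that
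$$F(Rgs)\le(\alpha+2/R)\,F(s). \tag{7}$$
Put $z=v_t/s$. The summand in (4) increases with $u_t(s)$, which is at most $s\min\{z,g\}$. If $z\le g$, the summand is at most $\alpha\log(1+z)$. If $z>g$, it is at most
$$\alpha\log z+\alpha\log(1+1/g)-\log(z/g).$$
In both cases it is at most $(\alpha+1/g)\log(1+z)-\log_+(z/g)$. Therefore
$$\mathrm E\sum_{t\le\tau}\log_+\frac{v_t}{gs}\le(\alpha+1/g)F(s).$$
Since $\min\{1,z/g\}\le\log(1+z)$ for $g\ge2$, we also have
$$\log\Big(1+\frac z{Rg}\Big)\le\log_+\frac zg+\frac1R\min\Big\{1,\frac zg\Big\}\le\log_+\frac zg+\frac{\log(1+z)}R .$$
The last two displays prove (7).

**Step 4: Choosing the scales.** Fix $\delta\in(0,(1-\alpha)/2)$, and set
$$\bar\alpha=\alpha+\delta,\qquad R=q^\delta,\qquad d_k=\min\{q,\max\{1,\bar\alpha^kp\}\}.$$
Let $s_0=1$ and $s_{k+1}=R^2d_ks_k$. Let $\tau$ be the largest $t\le p$ such that $u_i(s_k)\le Rd_ks_k$ for all $i\le t$ and all $k\ge0$. This time is admissible in (4).

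For large $q$, inequality (7) with $g=Rd_k$ gives $F(s_k)\le\bar\alpha^kF(1)$. By (6), the counts $N_k=\#\{t\le\tau:v_t>s_k\}$ satisfy
$$\mathrm EN_k\le C\bar\alpha^kp\log q. \tag{8}$$

Suppose that $\tau<p$, so that $u_{\tau+1}(s_k)>Rd_ks_k$ for some $k$. The second bound in (5) gives $Rd_k<q+1$, and hence $\bar\alpha^kp<2q/R$. For large $q$, this forces $k\ge k_0:=\lceil1/\delta\rceil$. Each step multiplies the scale by at least $q^{2\delta}$, so $s_k/q^2\ge s_{k-k_0}$. The third bound in (5) then gives $N_{k-k_0}\ge Rd_k/4$. By (8) and Markov's inequality,
$$\mathbb P(\tau<p)\le\frac{C\log q}R\sum_{k:\,\bar\alpha^kp<q}\min\{1,\bar\alpha^kp\}\le\frac{C\log^2q}{q^\delta}=o(1).$$

Let $k^*=O(\log p)$ be the least $k$ with $\bar\alpha^kp\le1/R$. By (8), $N_{k^*}=0$ with probability $1-o(1)$. Thus $\max_tv_t\le s_{k^*}$ with probability $1-o(1)$. Comparing the sum below with the integral in (2) gives
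$$\log s_{k^*}=2\delta k^*\log q+\sum_{k<k^*}\log d_k\le2\delta k^*\log q+\log q+\Lambda_{\bar\alpha}.$$
The right-hand side is at most $(1+O(\delta))\Lambda_\alpha$ for large $q$. Since $\log p=o(\Lambda_\alpha)$, the theorem follows from (3) by taking $\delta$ small. ∎

## 4 Consequences for statistical estimation

We now state the minimax rate. Define
$$\Psi:=\min\Big\{\log\sigma^4,\ \ q\log\frac1{1-\alpha},\ \ 2\Lambda_\alpha\Big\}.$$

**Theorem 4.** *Suppose that $q\to\infty$ and $\log\sigma^2/\log q\to\infty$, where $\sigma^2=\infty$ is allowed. Then*
$$n^*(p,q,\sigma^2)=e^{(1+o(1))\Psi}\log p.$$
*The lower bound holds even if the errors are Gaussian and the estimator is given the moralized graph and Markov equivalence class of $G_0$.*

The proof is given in Section 4.3. Taking $q=p-1$ and $\sigma^2=\infty$ yields the following corollary.

**Corollary 5.** *Over all DAGs on $p$ nodes with weights of modulus in $[\beta,1]$, the minimax sample size is $p^{(1+o(1))\log_{1/\alpha}p}$.*

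**Remark 6.** The effect is already present in sparse graphs with moderate variances. If $q=\lceil\log^2p\rceil$ and $\sigma^2=p$, then polylogarithmically many complete samples suffice. With any fixed fraction of entries missing, $n^*=p^{2+o(1)}$.

### 4.1 Scoring candidate parent sets

Let $\eta=\beta^2/(4(q+1))$. We call a symmetric matrix $\widehat\Gamma$ *accurate on $T$* if
$$(1-\eta)\Sigma_{TT}\preceq\widehat\Gamma_{TT}\preceq(1+\eta)\Sigma_{TT}. \tag{9}$$
For $j\notin S$, let $\widehat f_j(S)$ be the minimum of $(e_j-a)^T\widehat\Gamma(e_j-a)$ over vectors $a$ supported on $S$. This is the local score of Loh and Bühlmann. A set of nodes is *ancestral* if it contains the parents of each of its members.

The next lemma, proved in Appendix B.1, is a form of the separation used by Chen et al. (2019) and Daskalakis et al. (2025).

**Lemma 7.** *Let $A$ be ancestral, $j\notin A$, and $S\subseteq A$. If $\widehat\Gamma$ is accurate on $S\cup\{j\}$, then*
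$$\widehat f_j(S)\le1+\eta\quad\Longleftrightarrow\quad\mathrm{Pa}(j)\subseteq S.$$

Consequently, it suffices to have an accurate matrix for each set of at most $q+1$ nodes. Start with $A=\emptyset$, and find $j\notin A$ and a minimal set $S\subseteq A$ with $|S|\le q$ that passes the test. Such a pair exists by acyclicity, and $S=\mathrm{Pa}(j)$. Add $j$ to $A$, which remains ancestral, and repeat.

### 4.2 Estimating the covariance matrix

#### 4.2.1 Existing surrogates

The surrogate of Loh and Bühlmann replaces missing entries by zero and forms the second-moment matrix. It then divides diagonal entries by $1-\alpha$ and off-diagonal entries by $(1-\alpha)^2$. Test-wise deletion instead estimates $\Sigma_{TT}$ from the samples in which all of $T$ is observed. The following bounds are proved in Appendix B.2.

**Lemma 8.** *With probability $1-O(1/p)$, condition (9) holds for all $|T|\le q+1$ in each of these cases:*

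*(a) The surrogate of Loh and Bühlmann is used, and $n\ge C\sigma^4q^8\log p$.*

*(b) Test-wise deletion is used, and $n\ge C(1-\alpha)^{-q}q^3\log p$.*

*(c) No entries are missing, independent $N(0,\Sigma_w)$ noise with $\|\Sigma_w\|_2\le1$ is added, the known matrix $\Sigma_w$ is subtracted from the sample covariance, and $n\ge Cq^7\log p$.*

#### 4.2.2 Sequential imputation

We now specify Algorithm 1. It converts missing entries into additive noise whose size is controlled by Theorem 1. The bias correction is a form of augmented inverse probability weighting (Robins et al., 1994).

Fix $\bar\alpha\in(\alpha,1)$ and $\theta>1$, and let $V=\exp(\theta\Lambda_{\bar\alpha})$. Set aside each observed entry independently with probability $(\bar\alpha-\alpha)/(1-\alpha)$. The set $\bar M$ of entries that are missing or set aside is a mask with parameter $\bar\alpha$. Given $\bar M$, its elements are independently set aside, and hence known, with probability $\pi=1-\alpha/\bar\alpha$.

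Suppose that a weight matrix $\widehat B$ has been fitted on $A$, and put $L=(I-\widehat B)^T$. For a sample $x$, let $J=\bar M\cap A$, and let $L_J$ consist of the corresponding columns of $L$. When testing a node $j\notin A$, retain the sample if
$$j\notin\bar M\qquad\text{and}\qquad\|(L_J^TL_J)^{-1}\|_2\le V.$$
For a retained sample, compute
$$\widehat x=\arg\min\{\|Ly\|_2:\ y\in\mathbb R^A,\ y_k=x_k\text{ for }k\in A\setminus J\}.$$
For $k\in A$, let $\widetilde r_k=(x_k-\widehat x_k)/\pi$ if $k$ was set aside, and let $\widetilde r_k=0$ otherwise. Define
$$\widetilde x=(\widehat x+\widetilde r,\ x_j),\qquad\Gamma=\widetilde x\widetilde x^T-(1-\pi)\operatorname{diag}\big((\widetilde r_k^2)_{k\in A},\,0\big). \tag{10}$$
Let $\widehat\Gamma$ be the average of $\Gamma$ over the retained samples in the batch.

Choose a node $j$ with $\widehat f_j(A)\le1+\eta$. Declare $i\in A$ to be a parent of $j$ if $\widehat f_j(A\setminus\{i\})>1+\eta$. Finally, let $\widehat b_j$ minimize $(e_j-a)^T\widehat\Gamma(e_j-a)$ over vectors $a$ supported on the declared parents with entries in $[-1,1]$.

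**Lemma 9.** *With batches of size $\lceil p^{11}V^2\rceil$ and $q$ large, Algorithm 1 recovers $G_0$ with probability $1-O(1/p)$, for every model in $\mathcal F(p,q,\infty)$.*

The proof is in Appendix B.3.

### 4.3 Proof of Theorem 4

**Upper bound.** Lemmas 7–9 give
$$n^*\le\min\big\{C\sigma^4q^8\log p,\ \ C(1-\alpha)^{-q}q^3\log p,\ \ 2p^{12}e^{2\theta\Lambda_{\bar\alpha}}\big\}.$$
The hypotheses imply $\log q=o(\Psi)$ and $\log p=o(\Lambda_\alpha)$. Letting $\theta\downarrow1$ and $\bar\alpha\downarrow\alpha$ proves the upper bound.

**Lower bound.** We hide the direction of one edge behind several amplifiers.

*Choice of depth.* Fix a small $\delta>0$, and let $h$ be the largest integer with
$$W_h\le p^{1-2\delta}\qquad\text{and}\qquad\Pi_h\le e^{(1-\delta)\Psi/2}.$$
Since $\Pi_h\ge W_0^h$ and $W_0\to\infty$, we have $h=o(\Psi)$. In particular $h=o(q)$, so Lemma 3 applies.

One of the two constraints fails at $h+1$. If it is the first, use Lemma 3(c). If it is the second, use $\Pi_{h+1}\le q\Pi_h$. In either case, for large $q$,
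$$V_*:=c^h\Pi_h\ge e^{(1-O(\delta))\Psi/2}. \tag{11}$$

*Two equivalent DAGs.* Take $K=\min\{q-1,\lceil\log^3p\rceil\}$ independent amplifiers, and let $U_i$ be a node in layer $0$ of the $i$th one. Put
$$a_i=(a_{i1},a_{i2})^T=\Big(\frac12,\ -\frac12-\frac i{4K}\Big)^T.$$
The *forward* model adds two nodes,
$$Y_1=\sum_ia_{i1}U_i+\epsilon_1,\qquad Y_2=\frac12Y_1+\sum_i\Big(a_{i2}-\frac{a_{i1}}2\Big)U_i+\epsilon_2 .$$
The *backward* model exchanges the roles of the indices $1$ and $2$ in these equations. All weights have modulus in $[1/2,1]$, and the degree bounds hold. The two DAGs have the same skeleton, v-structures, and moralized graph.

Each model has at most $p^{1-\delta}$ nodes. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. So Lemma 3(a) gives
$$\lambda_{\max}(\Sigma)\le4qC^h\Pi_h\le e^{\Psi/2}\le\sigma^2 .$$

*Divergence per sample.* In both models, $Y=\sum_ia_iU_i+\xi$, where $\xi$ is Gaussian and independent of the amplifiers. The covariance of $\xi$ is, respectively,
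$$\Omega_1=\begin{pmatrix}1&1/2\\1/2&5/4\end{pmatrix}\qquad\text{or}\qquad\Omega_2=\begin{pmatrix}5/4&1/2\\1/2&1\end{pmatrix}.$$
Revealing $Y$ in every sample can only increase the KL divergence between the models. The mask and the observed amplifier entries have the same law in both. Given them, $Y$ is Gaussian with a common mean and covariance $C_k=D+\Omega_k$, where
$$D=\sum_i\operatorname{var}(U_i\mid\text{observed amplifier entries})\,a_ia_i^T .$$
The sum of the two conditional KL divergences equals
$$\frac12\big\|C_1^{-1/2}(\Omega_1-\Omega_2)C_2^{-1/2}\big\|_F^2\le\frac1{16\,(\lambda_{\min}(D)+1/2)^2},$$
because $\Omega_k\succeq I/2$ and $\|\Omega_1-\Omega_2\|_F^2=1/8$.

Call $U_i$ *hidden* if its conditional variance is at least $V_*$. These events are independent, and each has probability at least $\alpha-o(1)$ by Lemma 3(b). For $i\ne j$, the matrix $a_ia_i^T+a_ja_j^T$ has determinant at least $1/(64K^2)$ and trace at most $2$. Hence $\lambda_{\min}(D)\ge V_*/(128K^2)$ whenever two of the $U_i$ are hidden. The divergence $\kappa$ of one incomplete sample therefore satisfies
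$$\kappa\le K\big(1-\alpha+o(1)\big)^{K-1}+\frac{CK^4}{V_*^2}\le e^{-(1-O(\delta))\Psi}. \tag{12}$$
The second term is bounded using (11). For the first term, use $\Psi\le q\log\frac1{1-\alpha}$ if $K=q-1$, and $\Psi=O(\log^2p)$ otherwise.

*Fano's inequality.* Take $N=\lfloor p^\delta\rfloor$ disjoint copies of the construction, and add isolated nodes to reach $p$ nodes. Under hypothesis $i$, copy $i$ is backward and all other copies are forward. These $N$ DAGs are distinct and Markov equivalent.

The law of $n$ samples under each hypothesis has divergence $n\kappa$ from the law with all copies forward. By Fano's inequality, the average success probability of any estimator is at most $(n\kappa+\log2)/\log N$. Together with (12), this gives
$$n^*\ge e^{(1-O(\delta))\Psi}\log p.$$
Letting $\delta\downarrow0$ completes the proof. ∎

## 5 Computational considerations

For each sample, Algorithm 1 performs one eigenvalue test and solves one least-squares problem. For each batch, it evaluates $O(p)$ scores and solves one box-constrained convex quadratic program. The proof of Lemma 9 only requires the value of that program to be within a factor $3/2$ of optimal.

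The total cost is therefore $n\cdot\mathrm{poly}(p)$ arithmetic operations, with no assumption on treewidth. When the third term determines $\Psi$, this cost is $(n^*)^{1+o(1)}$. In the other two regimes, the procedure of Section 4.1 searches over $p^{q+O(1)}$ parent sets. We have not tried to optimize that search.

## 6 Discussion

Additive noise and missing data admit the same kind of covariance correction, but their statistical costs differ sharply. Under additive noise, the dependence on $\sigma^2$ can be removed. Under missing data, the factor $\sigma^4$ is necessary up to an explicit threshold, and beyond that threshold the exponent of the sample complexity stops growing.

Our results concern fixed $\alpha$, growing degree, and variances that are superpolynomial in the degree. They do not conflict with logarithmic guarantees for bounded degrees and eigenvalues, and they leave the lower-order factors open. It would be interesting to know the rate when $\alpha$ tends to $0$ or $1$, and whether randomly generated DAGs admit polynomial imputation error.

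## Appendix A: Proof of Lemma 3

For large $q$, every block in layer $\ell$ has size $m$ satisfying
$$(\gamma/3)\min\{q,W_\ell\}\le m\le\min\{q,W_\ell\}.$$
It follows that $1/\gamma\le W_{\ell+1}/W_\ell\le1/\gamma+o(1)$.

Choose the signs independently and uniformly, and independently of the mask. Consider a block of size $m$ with sign matrix $H$, and let $H_M$ consist of the columns of its missing parents. By Hoeffding's inequality, there are at least $m(\alpha+\gamma)/(2\gamma)$ such columns, except with probability $e^{-cm}$. Since $\alpha>\gamma$, Lemma 10(a) gives
$$H_MH_M^T\succeq cmI\qquad\text{and}\qquad\|H\|_2^2\le Cm, \tag{13}$$
except with probability $Ce^{-cm}$.

Layers with a single block contribute $\sum_\ell Ce^{-cW_\ell}=o(1)$ to the failure probability. The other layers contain $e^{o(q)}$ blocks in total, each of size at least $\gamma q/3$. Thus (13) holds for all blocks with probability $1-o(1)$. By Fubini's theorem, we may fix signs for which all the norm bounds hold and the lower bounds hold with probability $1-o(1)$ over the mask. Let $H^{(\ell)}$ be the block-diagonal weight matrix from layer $\ell+1$ to layer $\ell$.

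**(a)** We have $X=\sum_{k\le h}(B^T)^k\epsilon$. Each power has norm at most $\prod_\ell\|H^{(\ell)}\|_2$, because every factor in this product is at least one. Hence $\|\Sigma\|_2\le(h+1)^2C^h\Pi_h$, which gives (a) after enlarging $C$.

**(b)** Let $S_\ell$ be the covariance of layer $\ell$ given the observed nodes in layers $\ell+1,\dots,h$. Then $S_h=I$.

Suppose that $S_{\ell+1}\succeq vI$. After conditioning also on the observed nodes of layer $\ell+1$, its missing nodes have covariance $((S_{\ell+1}^{-1})_{MM})^{-1}\succeq vI$. By (13),
$$S_\ell\succeq vH^{(\ell)}_M\big(H^{(\ell)}_M\big)^T\succeq cv\min\{q,W_\ell\}\,I.$$
Induction gives $S_0\succeq c^h\Pi_hI$. Conditioning in the same way on the observed nodes of layer $0$ proves (b).

**(c)** The numbers $\log W_\ell$ increase in steps of at most $\log(1/\gamma)+o(1)$. Comparing a Riemann sum with its integral gives
$$\log\Pi_h+2\log q\ge\sum_{\ell=1}^{h+1}\min\{\log q,\log W_\ell\}\ge\frac{\int_{\log W_0}^{(1-2\delta)\log p}\min\{\log q,y\}\,dy}{\log(1/\gamma)+o(1)}.$$
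This integral is smaller than the one in (2) by at most $2\delta\log p\log q+\log^2W_0$, which proves (c). ∎

## Appendix B: Proofs for statistical consistency

### B.1 Proof of Lemma 7

Let $f_j(S)$ be the score computed from $\Sigma$. The error $\epsilon_j$ is independent of $X_{A\cup\mathrm{Pa}(j)}$, so
$$f_j(S)=1+\min_{\operatorname{supp}(a)\subseteq S}(b_j-a)^T\Sigma(b_j-a).$$
This equals $1$ if $\mathrm{Pa}(j)\subseteq S$.

Otherwise, choose $i\in\mathrm{Pa}(j)\setminus S$. Cauchy–Schwarz gives $u_i^2\le\Theta_{ii}\,u^T\Sigma u$ for every vector $u$. Taking $u=b_j-a$ and using (1) shows that $f_j(S)\ge1+4\eta$.

By (9), the ratio $\widehat f_j(S)/f_j(S)$ lies in $[1-\eta,1+\eta]$. The lemma follows because $(1-\eta)(1+4\eta)>1+\eta$. ∎

### B.2 Proof of Lemma 8

**(a)** Each entry of the surrogate is an average of i.i.d. variables with the correct mean and sub-exponential norm at most $C\sigma^2$. By Lemma 10(c), all entries have error at most $C\sigma^2\sqrt{\log p/n}\le\eta/(q+1)^3$, with probability $1-O(1/p)$. On any $T$ with $|T|\le q+1$, the spectral error is then at most $\eta/(q+1)^2$. By (1), this is at most $\eta\lambda_{\min}(\Sigma)$.

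**(b)** There are at most $p^{q+1}$ sets $T$. By a Chernoff bound, each is fully observed in at least $C'q^3\log p$ samples, with probability $1-O(1/p)$. Here $C'$ can be made large by enlarging $C$.

The vector $\Sigma_{TT}^{-1/2}X_T$ is the image of $\epsilon$ under a matrix with orthonormal rows. It is therefore isotropic and sub-Gaussian with parameter $\nu^2$. Condition on the masks, apply Lemma 10(b), and take a union bound over $T$.

**(c)** Apply Lemma 10(b) and the same union bound to the whitened noisy vectors, with accuracy $\eta/(1+(q+1)^2)$. This suffices because (1) gives $\Sigma+\Sigma_w\preceq(1+(q+1)^2)\Sigma$. ∎

### B.3 Proof of Lemma 9

We maintain three properties:

- The set $A$ is ancestral.
- The matrix $\widehat B$ is supported on $G_0$ and has entries in $[-1,1]$.
- For a fresh sample, $\mathrm E(X_k-\widehat b_k^TX)^2\le2$ for all $k\in A$.

Condition on the earlier batches and suppose that these properties hold. Fix $j\notin A$ and put $T=A\cup\{j\}$.

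**Retention.** Apply Theorem 1 with parameter $\bar\alpha$ to $\widehat B$, padded with isolated nodes. A sample is retained with probability at least $(1-\bar\alpha)/2$. Hence $m\ge cp^{11}V^2$ samples are retained, except with probability $O(p^{-3})$. Retention depends only on $\bar M$, so it does not change the law of $x$. From now on, we condition on the masks $\bar M$.

**Mean.** Let $r=x_A-\widehat x$, which is supported on $J$. Then $\widetilde x=x_T+(\widetilde r-r,0)$. Given $x$, the variables $\widetilde r_k-r_k$ are independent and centered, with variances
$$r_k^2(1-\pi)/\pi=(1-\pi)\,\mathrm E[\widetilde r_k^2\mid x].$$
So (10) gives $\mathrm E[\Gamma\mid x]=x_Tx_T^T$, and $\mathrm E\,\Gamma=\Sigma_{TT}$. This holds whatever the error in $\widehat B$, so errors do not accumulate across batches.

**Variance.** By the definition of $\widehat x$, the vector $L_Jr_J$ is the orthogonal projection of $Lx_A$ onto the column space of $L_J$. For a retained sample, it follows that
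$$\|r\|_2^2\le V\|Lx_A\|_2^2.$$
Let $D=\Sigma_{TT}^{-1/2}$. By (1), $\|D\|_2\le p$, and therefore
$$\|D\Gamma D\|_F\le2\|Dx_T\|_2^2+3p^2\pi^{-2}V\|Lx_A\|_2^2.$$
Each coordinate of $Dx_T$ and $Lx_A$ is a linear combination of the errors with variance at most $2$, so it has bounded fourth moment. Hence $\mathrm E\|D\Gamma D\|_F^2\le Cp^6V^2$. Chebyshev's inequality gives
$$\mathbb P\big(\|D\widehat\Gamma D-I\|_F>\eta\big)\le\frac{Cp^6V^2}{m\eta^2}\le\frac C{p^3}.$$

**Induction step.** With probability $1-O(p^{-2})$, the estimates for all $j\notin A$ are accurate. By Lemma 7, the algorithm then selects a node whose parents lie in $A$ and identifies those parents correctly.

The true vector $b_j$ is feasible in the final fit and has objective value at most $1+\eta$. By (9), a solution within a factor $3/2$ of optimal satisfies
$$\mathrm E(X_j-\widehat b_j^TX)^2\le\frac32\cdot\frac{1+\eta}{1-\eta}\le2.$$
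The three properties are thus preserved. A union bound over the $p$ batches completes the proof. ∎

## Appendix C: Concentration results

We use the following published bounds.

**Lemma 10.**

*(a) Let $H$ be an $m\times N$ matrix of independent uniform signs, with $N\ge m$. For every $t>0$,*
$$\mathbb P\Big(\lambda_{\min}(HH^T)^{1/2}\le t\big(\sqrt N-\sqrt{m-1}\big)\Big)\le(Ct)^{N-m+1}+e^{-cN}.$$
*Moreover, $\mathbb P(\|H\|_2>C\sqrt N)\le2e^{-cN}$.*

*(b) Let $y_1,\dots,y_m\in\mathbb R^k$ be i.i.d., centered, isotropic, and sub-Gaussian with parameter $\nu^2$. If $0<t<1$ and $m\ge Ck/t^2$, then*
$$\mathbb P\Big(\Big\|\frac1m\sum_iy_iy_i^T-I\Big\|_2>t\Big)\le2e^{-cmt^2}.$$

*(c) An average of $n$ independent centered variables with sub-exponential norm at most $K$ exceeds $t$ in modulus with probability at most $2\exp(-cn\min\{t^2/K^2,t/K\})$.*

The first bound in (a) is Theorem 1.1 of Rudelson and Vershynin (2009). The second bound in (a) and part (b) follow from Theorem 5.39 and Remark 5.40 of Vershynin (2012). Part (c) is Corollary 5.17 there.

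## References

W. Chen, M. Drton, and Y. S. Wang. On causal discovery with an equal-variance assumption. *Biometrika*, 106, 2019.

C. Daskalakis, V. Kandiros, and R. Yao. Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164, 2025.

E. Gao et al. MissDAG: Causal discovery in the presence of missing data with continuous additive noise models. *NeurIPS*, 2022.

M. Gao, W. M. Tai, and B. Aragam. Optimal estimation of Gaussian DAG models. *AISTATS*, 2022.

A. Ghoshal and J. Honorio. Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*, 2018.

P.-L. Loh and P. Bühlmann. High-dimensional learning of linear causal networks via inverse covariance estimation. *Journal of Machine Learning Research*, 15, 2014. arXiv:1311.3492.

P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Annals of Statistics*, 40, 2012.

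K. Lounici. High-dimensional covariance matrix estimation with missing observations. *Bernoulli*, 20, 2014.

M. Luby, M. Mitzenmacher, A. Shokrollahi, and D. Spielman. Efficient erasure correcting codes. *IEEE Transactions on Information Theory*, 47, 2001.

J. Peters and P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 101, 2014.

J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89, 1994.

M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Communications on Pure and Applied Mathematics*, 62, 2009.

B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry. Kalman filtering with intermittent observations. *IEEE Transactions on Automatic Control*, 49, 2004.

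E. V. Strobl, S. Visweswaran, and P. L. Spirtes. Fast causal inference with non-random missingness by test-wise deletion. *International Journal of Data Science and Analytics*, 6, 2018.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.
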